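# A SHORT PROOF OF A CORRECTED CONSISTENCY THEOREM FOR THE ADAPTIVE GROUP LASSO IN SPARSE FUNCTIONAL ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Sang, Wang and Cao (2020) asserts that the adaptive group LASSO identifies the nonzero components of a sparse functional additive model and estimates them at the optimal rate. As printed, the theorem is false: the components need not be identifiable, and the lower bound on the second tuning parameter can be too small when the principal component scores are dependent. We give a short proof of a corrected version. To the original assumptions we add simple eigenvalues, errors independent of the predictor, and a condition excluding concurvity. The rate, and the retention of all nonzero components, then hold over the whole published tuning range. So does exact selection if the scores are independent, as they are for a Gaussian predictor. For dependent scores, we prove exact selection above a larger tuning threshold, and show that its order cannot be lowered in the case of bounded score densities. The proof rests on one second-moment bound and two comparisons of the penalized criterion.

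**Key words and phrases:** B-spline, concurvity, functional principal component analysis, group LASSO, selection consistency.

## 1. Introduction

A functional additive model (Müller and Yao (2008)) writes the mean of a scalar response as a sum of smooth functions of the functional principal component (FPC) scores of a random curve. Zhu, Yao and Zhang (2014) scaled the scores to $[0,1]$ and allowed some components to vanish. Sang, Wang and Cao (2020), hereafter SWC, fitted this model with B-splines, using a group LASSO (Yuan and Lin (2006)) followed by a reweighted step in the manner of Zou (2006). Their main result, Theorem 3, claims consistent selection and a squared error of order $n^{-2\rho/(2\rho+1)}$, for a fixed number of components of smoothness $\rho>5/2$.

The closest earlier work is Huang, Horowitz and Wei (2010), who studied the same procedure for observed covariates, and whose statements and tuning conditions SWC parallel. Their analysis allows the number of components to grow. It uses a sub-Gaussian maximal inequality, a bound on the size of the selected model, eigenvalue bounds for spline designs, and a verification of the Karush–Kuhn–Tucker (KKT) conditions. The proofs of SWC are in an online supplement that was not available to us, so this analysis is our point of comparison.

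Theorem 3 of SWC cannot be proved exactly as printed, for two reasons. The first is concurvity (Buja, Hastie and Tibshirani (1989)). FPC scores are uncorrelated, but a nonlinear function of one score can equal a function of another. The need to exclude this is well known in additive regression; see Wahl (2014) and Guo and Zhang (2019). The second reason persists even when the scaled scores have a smooth, positive joint density. For some tuning parameters that the theorem permits, a vanishing component is selected with probability tending to one.

This paper makes three contributions. First, under identifiability conditions (Assumption D below), we give a short proof of the claimed rate over the whole published tuning range, and of exact selection over that range when the scores are independent. Second, we prove exact selection for dependent scores under a corrected tuning condition. Third, we give examples showing that both corrections are needed. The main proof treats both estimation steps with a single lemma. It needs no tail bounds, maximal inequalities, model size bounds, KKT conditions or matrix inverses, and it uses no result of SWC.

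Several ingredients are familiar. Second-moment bounds for series designs go back at least to Newey (1997). The comparison of the criterion at the estimate and at the target, and the transfer of a restricted eigenvalue from the population to the sample, are standard in LASSO theory (Bickel, Ritov and Tsybakov (2009); Bühlmann and van de Geer (2011)). The bound on the estimated scores is due to Zhu, Yao and Zhang (2014), and we rederive it. Our second example exploits a failure of the irrepresentable condition (Zhao and Yu (2006); Zou (2006); Bach (2008)).

Section 2 defines the estimator, and Section 3 states the results. Section 4 describes the counterexamples, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Model and Estimation Method

### 2.1. Sparse functional additive model

Let $X$ be a random function on a compact interval, with mean $\mu$ and covariance operator $G$. Denote the eigenvalues of $G$ by $\theta_1\ge\theta_2\ge\cdots$, its eigenfunctions by $\phi_j$, and the FPC scores by $\xi_j=\langle X-\mu,\phi_j\rangle$. Given a family of distribution functions $F(\cdot|\theta)$, the scaled scores are $\zeta_j=F(\xi_j|\theta_j)$. We have $n$ independent copies from the model

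$$y_i=a+\sum_{j=1}^d f_j(\zeta_{ij})+\epsilon_i,$$

where $d$ is fixed, as in SWC. Put $\zeta=(\zeta_1,\dots,\zeta_d)$, $A_1=\{j:f_j\not\equiv0\}$ and $A_0=\{1,\dots,d\}\setminus A_1$.

Each curve is observed with noise on a grid, and local linear smoothing gives an estimate $\hat X_i$, as in Zhu, Yao and Zhang (2014). Let $\hat\mu$ and $\hat G$ be the sample mean and covariance of the $\hat X_i$, and let $(\hat\theta_j,\hat\phi_j)$ be the eigenpairs of $\hat G$. The estimated scores are $\hat\xi_{ij}=\langle\hat X_i-\hat\mu,\hat\phi_j\rangle$ and $\hat\zeta_{ij}=F(\hat\xi_{ij}|\hat\theta_j)$. We write $\boldsymbol\zeta_i$ and $\hat{\boldsymbol\zeta}_i$ for the true and estimated score vectors of subject $i$.

### 2.2. Group LASSO

Let $B=(B_1,\dots,B_m)^T$ be the normalized B-spline basis of order $l$ on $[0,1]$. Here $m=m_n$, and every knot spacing is of exact order $1/m$. Put $\bar B_j=n^{-1}\sum_iB(\hat\zeta_{ij})$. Let $Z_j$ be the $n\times m$ matrix with rows $\{B(\hat\zeta_{ij})-\bar B_j\}^T$, let $Z=(Z_1,\dots,Z_d)$, and let $y$ be the vector of centered responses. For penalty levels $p_j\in(0,\infty]$, define

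$$Q(b)=\|y-Zb\|^2+\sum_{j=1}^dp_j\|b_j\|,\qquad b=(b_1,\dots,b_d)\in(\mathbb R^m)^d,\tag{2.1}$$

with $\infty\cdot0=0$. The group LASSO estimate $\tilde\beta$ is any minimizer of (2.1) with all $p_j=\lambda_1$.

### 2.3. Adaptive group LASSO

The adaptive estimate $\hat\beta$ is any minimizer of (2.1) with $p_j=\lambda_2/\|\tilde\beta_j\|$. The fitted components are $\hat f_j=\hat\beta_j^T(B-\bar B_j)$, and component $j$ is selected if $\hat\beta_j\ne0$.

Throughout, $\|\cdot\|$ is the Euclidean, Hilbert space or operator norm, and $\|\cdot\|_2$ is the norm of $L^2[0,1]$. A subscript $A_0$ or $A_1$ extracts the corresponding blocks. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one.

## 3. Theoretical Properties

Assumptions A–C restate those of SWC.

**Assumption A.** Almost surely, $X$ is twice continuously differentiable, and $\int \mathrm EX^4$ and $\int \mathrm E(X'')^4$ are finite. The measurement errors are centered, i.i.d. and independent of the curves, with a finite fourth moment. Each curve has at least $T_n$ observation times, with gaps uniformly $O(T_n^{-1})$. The bandwidths have a common order $\eta_n$, where $(T_n\eta_n)^{-1}+\eta_n^4+T_n^{-2}=O(n^{-1})$. The kernel is Lipschitz and compactly supported.

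**Assumption B.**

(B1) For some $\gamma<0$, we have $|\partial F(x|\theta)/\partial x|\le C\theta^\gamma$ and $|\partial F(x|\theta)/\partial\theta|\le C\theta^\gamma|x|$. We require this only on bounded ranges of $\theta$, so that it covers the normal transformation used by SWC.

(B2) Each $\zeta_j$ has a density $g_j$. For $j\in A_1$, we have $c\le g_j\le C$ on $[0,1]$.

**Assumption C.** For $j\in A_1$, we have $\|f_j\|_2\ge c$ and $\mathrm Ef_j(\zeta_j)=0$, and $f_j^{(r)}$ is Hölder continuous with exponent $\nu\in(0,1]$. We write $\rho=r+\nu$ and take $l>\max(r,1)$. The $\epsilon_i$ are i.i.d. and sub-Gaussian, with mean zero and variance $\sigma^2$.

The tuning conditions of SWC are

$$\rho>\tfrac52,\quad m\asymp n^{1/(2\rho+1)},\quad\lambda_1\asymp\sqrt{n\log m},\quad\lambda_2=O(\sqrt n),\quad\frac{\sqrt{m\log m}}{\lambda_2}\to0.\tag{3.1}$$

Their further condition $\lambda_2=o(n^{(8\rho+3)/(8\rho+4)})$ follows from these. Their Theorem 3 claims all three conclusions of Theorem 1 below from Assumptions A–C and (3.1) alone. We add the following.

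**Assumption D.**

(D1) We have $\theta_1>\dots>\theta_{d+1}$, and signs are chosen so that $\langle\hat\phi_j,\phi_j\rangle\ge0$.

(D2) The $\epsilon_i$ are independent of the curves and the measurement errors.

(D3) There is a $\kappa>0$ such that, for all bounded measurable functions $H_1,\dots,H_d$,
$$\mathrm{Var}\Big\{\sum_{j=1}^dH_j(\zeta_j)\Big\}\ge\kappa\sum_{j\in A_1}\mathrm{Var}\,H_j(\zeta_j).$$

Conditions (D1) and (D2) are the usual conventions under which the scores and the regression function are well defined. Condition (D3) excludes concurvity involving the nonzero components. It holds if the scores are independent, or if $\zeta$ has a joint density bounded away from zero and infinity.

**Theorem 1.** *Under Assumptions* A–D *and* (3.1), *the following hold.*

*(i) With high probability, every $j\in A_1$ is selected.*

*(ii) $\sum_{j\in A_1}\|\hat f_j-f_j\|_2^2=O_p(n^{-2\rho/(2\rho+1)})$.*

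*(iii) With high probability, $\hat f_j\equiv0$ for every $j\in A_0$, provided that at least one of the following holds:*

- *(a) $\zeta_{A_0}$ is independent of $\zeta_{A_1}$;*
- *(b) the densities $g_j$, $j\in A_0$, are bounded, and $m\sqrt{\log m}/\lambda_2\to0$;*
- *(c) $m^{3/2}\sqrt{\log m}/\lambda_2\to0$, which is true whenever $\lambda_2\ge n^{1/4}$.*

The proof uses only the mean and variance of $\epsilon_i$, so sub-Gaussianity can be dropped. Independent scores satisfy (a), and satisfy (D3) with $\kappa=1$. This gives the next statement.

**Corollary 1.** *Assume* (D1) *and* (D2). *If $\xi_1,\dots,\xi_d$ are independent, and in particular if $X$ is Gaussian, then Theorem 3 of SWC holds as published, over the whole range* (3.1).

Theorem 2 shows that neither (D3) nor the proviso in part (iii) can be deleted.

**Theorem 2.** *Fix any $\rho>5/2$.*

*(i) There are two models satisfying* A–C, (D1) *and* (D2) *that generate the same data, but have different sets $A_1$ and different nonzero components $f_1$. Hence no estimator is selection consistent in both, and none satisfies Theorem 1(ii) in both.*

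*(ii) There is a model satisfying* A–D, *in which $\zeta$ has a smooth joint density bounded away from zero and infinity, with the following property. If* (3.1) *holds and $\lambda_2=o(m\sqrt{\log m})$, then with high probability the adaptive group LASSO selects a vanishing component.*

For example, $\lambda_2=m$ satisfies (3.1) and falls under Theorem 2(ii). That result also shows that the order of the threshold in (b) cannot be lowered.

**Remark.** The lower bound on $\lambda_2$ in (3.1) matches condition (7) of Huang, Horowitz and Wei (2010). For a fixed number of components, their derivation assigns the rate $\sqrt{m\log m/n}$ to the first-step coefficients. That is the rate of the fitted functions. The rate of the coefficients is larger by a factor $\sqrt m$, which is exactly the factor separating (3.1) from (b).

## 4. Counterexamples

Both examples use one construction. Let $\zeta$ have uniform marginals and a law that is invariant under each reflection $x_j\mapsto1-x_j$. Choose $\theta_1>\dots>\theta_d>0$ and orthonormal trigonometric functions $\phi_j$. With $\Phi$ the standard normal distribution function, set

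$$\xi_j=\sqrt{\theta_j}\,\Phi^{-1}(\zeta_j),\qquad X=\sum_{j=1}^d\xi_j\phi_j,\qquad F(x|\theta)=\Phi(x/\sqrt\theta).$$

The reflections make the $\xi_j$ uncorrelated. They are therefore the FPC scores of $X$, and the $\zeta_j$ are its scaled scores. Take independent $N(0,1)$ errors $\epsilon_i$ and any observation scheme allowed by Assumption A. Let $q(x)=\cos(2\pi x)$. If every $f_j$ is a multiple of $q$, then A–C, (D1) and (D2) hold.

**Example 1.** Let $d=2$, and let $\zeta_2$ equal $\zeta_1$ or $1-\zeta_1$ according to an independent fair coin. The two models are $(f_1,f_2)=(q,0)$ and $(f_1,f_2)=(2q,-q)$.

**Example 2.** Let $d=5$, $f_1=\dots=f_4=q$ and $f_5=0$. Let $\zeta$ have the density
$$\prod_{j=1}^4\{1+0.8\,q(x_j)q(x_5)\},\qquad x\in[0,1]^5.$$

## 5. Conclusion

With a fixed number of components, second moments suffice to analyze the adaptive group LASSO on estimated FPC scores. Once Assumption D is added, the published rate is correct throughout the published tuning range. The published selection claim is correct throughout that range for independent scores. For dependent scores it can fail, and the larger values of $\lambda_2$ in Theorem 1(iii) restore it. We have not treated a growing number of components or data-driven tuning.

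## Supplementary Material

Section S1 lists the standard facts that we cite. Sections S2 and S3 prove Theorem 1. Section S4 proves Theorem 2 and is not needed for Theorem 1. We repeatedly use two consequences of (3.1):

$$m^{-\rho}\asymp\sqrt{m/n},\qquad m^3=o(\sqrt n).$$

### S1. Standard facts

**(F1) Smoothing.** Under Assumption A, $\max_i\mathrm E\|\hat X_i-X_i\|^2=O(n^{-1})$. This is the usual integrated squared error bound for a local linear smoother; see Zhu, Yao and Zhang (2014).

**(F2) Perturbation.** Under (D1), $|\hat\theta_j-\theta_j|+\|\hat\phi_j-\phi_j\|\le C\|\hat G-G\|$ for $j\le d$ (Bosq (2000), Lemmas 4.2 and 4.3).

**(F3) B-splines.** The $B_k$ are nonnegative and sum to one, and at most $l$ of them are nonzero on any knot interval. For every $v\in\mathbb R^m$,
$$c\|v\|^2/m\le\|v^TB\|_2^2\le C\|v\|^2/m.$$
Under Assumption C, there are splines $s_j$ with $\sup|f_j-s_j|\le Cm^{-\rho}$. See DeVore and Lorentz (1993, Chapter 5) and de Boor (2001, Chapter XII). We take $s_j=0$ for $j\in A_0$.

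**(F4) Markov's inequality.** A polynomial of degree less than $l$ that is bounded in absolute value by $M$ on an interval of length $L$ has a derivative bounded by $2l^2M/L$ there.

### S2. Estimated scores and the design matrix

The first lemma is applied twice, to the curves and then to the spline basis.

**Lemma 1.** *Let $U_1,\dots,U_n$ be i.i.d. in a separable Hilbert space, with $\mathrm E\|U_1\|^4\le C$. The space and the law may depend on $n$. Suppose that $n^{-1}\sum_i\|\hat U_i-U_i\|^2=O_p(a_n^2)$, where $n^{-1/2}\le a_n\le1$. Then the sample mean and covariance of the $\hat U_i$ are within $O_p(a_n)$ of the mean and covariance of $U_1$.*

*Proof.* Use the Hilbert–Schmidt norm for operators; it dominates the operator norm. The averages of $U_i$ and $U_i\otimes U_i$ have mean squared errors at most $\mathrm E\|U_1\|^2/n$ and $\mathrm E\|U_1\|^4/n$. Moreover,
$$\|\hat U_i\otimes\hat U_i-U_i\otimes U_i\|\le2\|U_i\|\,\|\hat U_i-U_i\|+\|\hat U_i-U_i\|^2.$$
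By the Cauchy–Schwarz inequality, replacing $U_i$ by $\hat U_i$ changes both averages by $O_p(a_n)$. The sample covariance is the second average minus the tensor square of the first. ∎

**Lemma 2.** $\sum_i\|\hat{\boldsymbol\zeta}_i-\boldsymbol\zeta_i\|^2=O_p(1)$.

*Proof.* By (F1), Lemma 1 and (F2), the errors of $\hat\mu$, $\hat\theta_j$ and $\hat\phi_j$ are $O_p(n^{-1/2})$. When $|\hat\theta_j-\theta_j|\le\theta_j/2$, (B1) gives
$$|\hat\zeta_{ij}-\zeta_{ij}|\le C|\hat\xi_{ij}-\xi_{ij}|+C|\xi_{ij}|\,|\hat\theta_j-\theta_j|.$$
Also,
$$|\hat\xi_{ij}-\xi_{ij}|\le\|\hat X_i-X_i\|+\|\hat\mu-\mu\|+\|X_i-\mu\|\,\|\hat\phi_j-\phi_j\|.$$
Square and sum over $i$. ∎

Because the B-splines sum to one, $Z_j\mathbf 1=0$. Projecting $b_j$ onto $\mathbf 1^\perp$ thus preserves the fit, and it shortens $b_j$ unless $b_j\perp\mathbf 1$ already. Hence every minimizer of (2.1) lies in
$$V=\{b:\ b_j\perp\mathbf 1\text{ for all }j\}.$$
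Define the target $\beta\in V$ by $s_j=\beta_j^TB+\text{constant}$, so that $\beta_{A_0}=0$.

For $v\perp\mathbf 1$ and real $t$, we have $v^TB-t=(v-t\mathbf 1)^TB$ and $\|v-t\mathbf 1\|\ge\|v\|$. Thus (B2) and (F3) give

$$\frac{c\|v\|^2}m\le\mathrm{Var}\{v^TB(\zeta_j)\}\le\mathrm E\{v^TB(\zeta_j)\}^2\le\frac{C\|v\|^2}m,\qquad j\in A_1,\ v\perp\mathbf 1.\tag{S.1}$$

The last inequality holds for every $v$, and for every $j$ with bounded $g_j$. For $j\in A_1$, we have $\mathrm{Var}\,s_j(\zeta_j)\to\mathrm Ef_j^2(\zeta_j)\ge c$. Therefore, for large $n$,

$$\|\beta_j\|\ge c\sqrt m,\qquad j\in A_1.\tag{S.2}$$

For $x\in[0,1]^d$, let $\mathbf B(x)$ stack $B(x_1),\dots,B(x_d)$, and put
$$\Delta(x)=\sum_{j\in A_1}(f_j-s_j)(x_j),\qquad\Sigma=\mathrm{Cov}\,\mathbf B(\zeta),\qquad u=y-Z\beta.$$
Let $P$ be the orthogonal projection onto the column space of $Z$.

**Lemma 3.** *The following bounds hold.*

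*(i) $\|Z^TZ-n\Sigma\|=O_p(m\sqrt n)$, and $\|\bar B_j\|=O_p(m^{-1/2})$ for $j\in A_1$.*

*(ii) $\|Z^Tu-n\,\mathrm{Cov}\{\mathbf B(\zeta),\Delta(\zeta)\}\|=O_p(\sqrt n)$.*

*(iii) $\|Pu\|^2=O_p(m)$.*

*Proof.* By (F3) and (F4), $\|B(x)\|\le1$ and $B$ is $Cm$-Lipschitz. Each $f_j$ is Lipschitz, so on each knot interval $s_j$ is within $C/m$ of a constant. By (F4), $s_j$ is $C$-Lipschitz. The map $x\mapsto(\mathbf B(x),m\Delta(x))$ is therefore uniformly bounded and $Cm$-Lipschitz. By Lemma 2, we may apply Lemma 1 to its values at $\boldsymbol\zeta_i$ and $\hat{\boldsymbol\zeta}_i$, with $a_n=m/\sqrt n$.

The $\mathbf B$ block gives (i), because $\|\mathrm EB(\zeta_j)\|\le Cm^{-1/2}$ by the last inequality in (S.1). Let $\hat\Delta$ be the vector with entries $\Delta(\hat{\boldsymbol\zeta}_i)$. The off-diagonal block of the covariance gives
$$\|Z^T\hat\Delta-n\,\mathrm{Cov}\{\mathbf B(\zeta),\Delta(\zeta)\}\|=O_p(\sqrt n).$$

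Up to a constant vector, which $Z^T$ and $P$ annihilate, $u=\epsilon+e+\hat\Delta$, where $e_i=\sum_j\{f_j(\zeta_{ij})-f_j(\hat\zeta_{ij})\}$. Lemma 2 gives $\|e\|=O_p(1)$. We also have $\|Z\|^2\le\mathrm{tr}(Z^TZ)\le dn$. By (D2),
$$\mathrm E\|Z^T\epsilon\|^2\le\sigma^2dn,\qquad\mathrm E\|P\epsilon\|^2\le\sigma^2dm.$$
These bounds prove (ii). Together with $\|\hat\Delta\|^2\le Cnm^{-2\rho}\le Cm$, they prove (iii). ∎

### S3. Proof of Theorem 1

The next lemma covers both estimation steps. We may take $\omega_n=\sqrt m$ in all cases, $\omega_n=1$ if the densities $g_j$, $j\in A_0$, are bounded, and $\omega_n=0$ if $\zeta_{A_0}$ is independent of $\zeta_{A_1}$.

**Lemma 4.** *Let $b$ minimize* (2.1), *where the $p_j$ may depend on the data. Put $p^+=\sum_{j\in A_1}p_j$ and $p^-=\min_{j\in A_0}p_j$, with $\min\emptyset=\infty$. Suppose that, for some nonrandom $\tau_n\in[\sqrt n,\,n/m^2]$,*
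$$p^+=O_p(\tau_n),\qquad p^+/p^-=O_p(1),\qquad1/p^-=O_p(\sqrt{m/n}).$$

*(i) We have $\|b_{A_1}-\beta_{A_1}\|=O_p(m\tau_n/n)$ and $\|b_{A_0}\|\le O_p(m)/p^-+O_p(m\tau_n/n)$.*

*(ii) There is a random variable $S_n=O_p(\sqrt n+\omega_n\tau_n)$ such that $b_{A_0}=0$ whenever $p^->S_n$.*

*Proof.* Write $h=b-\beta\in V$ and $\delta=\|h_{A_1}\|$.

(i) Compare $b$ with $\beta$. From $Q(b)\le Q(\beta)$, the triangle inequality and $2u^TZh\le2\|Pu\|^2+\frac12\|Zh\|^2$, we obtain

$$\tfrac12\|Zh\|^2+p^-\|h_{A_0}\|\le2\|Pu\|^2+p^+\delta.\tag{S.3}$$

By Lemma 3(iii), it follows that

$$\|h_{A_0}\|\le O_p(m)/p^-+O_p(1)\,\delta,\tag{S.4}$$

and so $\|h\|^2\le O_p(m^3/n)+O_p(1)\,\delta^2$. Now use (D3) with (S.1), then Lemma 3(i), and then (S.3):

$$\begin{aligned}\frac{cn}m\,\delta^2\le n\,h^T\Sigma h&\le\|Zh\|^2+O_p(m\sqrt n)\,\|h\|^2\\&\le O_p(m)+O_p(\tau_n)\,\delta+O_p(m^4/\sqrt n)+O_p(m\sqrt n)\,\delta^2.\end{aligned}$$

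Since $m^3=o(\sqrt n)$, the third term is $o_p(m)$. The fourth is $o_p(n/m)\,\delta^2$, and can be absorbed on the left with high probability. Thus $\delta^2\le O_p(m^2/n)+O_p(m\tau_n/n)\,\delta$. As $\tau_n\ge\sqrt n$, we get $\delta=O_p(m\tau_n/n)$. The second claim follows from (S.4).

(ii) Compare $b$ with the vector obtained by setting its $A_0$ blocks to zero. Expanding the square in (2.1) gives
$$p^-\|b_{A_0}\|\le S_n\|b_{A_0}\|,\qquad\text{where }S_n=2\|Z_{A_0}^T(u-Z_{A_1}h_{A_1})\|.$$
Hence $p^->S_n$ forces $b_{A_0}=0$.

It remains to bound $S_n$. Put $R=\Delta-h_{A_1}^T\mathbf B_{A_1}$. Since $m\delta=O_p(m^2\tau_n/n)=O_p(1)$, Lemma 3 gives
$$S_n\le2n\,\|\mathrm{Cov}\{\mathbf B_{A_0}(\zeta),R(\zeta)\}\|+O_p(\sqrt n),$$
where $h$ is held fixed in the covariance. The function $R$ involves only $\zeta_{A_1}$, so the covariance vanishes in the independent case.

In general, by (S.1), $R(\zeta)$ has standard deviation at most $C(m^{-\rho}+\delta/\sqrt m)=O_p(\sqrt m\,\tau_n/n)$. For a unit vector $v$, the standard deviation of $v^T\mathbf B_{A_0}(\zeta)$ is at most $\sqrt d$, and it is at most $C/\sqrt m$ if the densities are bounded. The Cauchy–Schwarz inequality completes the proof. ∎

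**Proof of Theorem 1.** For the first step, Lemma 4 applies with $p_j=\tau_n=\lambda_1$. Since $m/\lambda_1\le m\lambda_1/n$ for large $n$, it gives

$$\|\tilde\beta-\beta\|=O_p(m\lambda_1/n)=O_p\big(m\sqrt{\log m/n}\big)=o_p(1).\tag{S.5}$$

By (S.2), (S.5) and (3.1), the penalty levels of the second step satisfy

$$p^+=O_p\Big(\frac{\lambda_2}{\sqrt m}\Big)=O_p\big(\sqrt{n/m}\big),\qquad\frac1{p^-}=O_p\Big(\frac{m\sqrt{\log m}}{\lambda_2\sqrt n}\Big)=o_p\big(\sqrt{m/n}\big).\tag{S.6}$$

Lemma 4 therefore applies again, now with $\tau_n=\sqrt n$. For $j\in A_1$, it shows that $h_j=\hat\beta_j-\beta_j$ has norm $O_p(m/\sqrt n)$. In view of (S.2), this proves (i).

For (ii), let $j\in A_1$, put $\bar s_j=n^{-1}\sum_is_j(\hat\zeta_{ij})$, and write
$$\hat f_j-f_j=h_j^T(B-\bar B_j)+(s_j-f_j)-\bar s_j.$$
The first term has $L^2$ norm $O_p(\sqrt{m/n})$, by (F3) and Lemma 3(i). The second is $O(m^{-\rho})$. By Lemma 2, $\bar s_j$ is within $O_p(m^{-\rho}+n^{-1/2})$ of $n^{-1}\sum_if_j(\zeta_{ij})$, which is $O_p(n^{-1/2})$ because $\mathrm Ef_j(\zeta_j)=0$. Hence $\|\hat f_j-f_j\|_2^2=O_p(m/n)=O_p(n^{-2\rho/(2\rho+1)})$.

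For (iii) under (a), apply Lemma 4(ii) to the first step. There $S_n=O_p(\sqrt n)=o_p(\lambda_1)$, so $\tilde\beta_{A_0}=0$ with high probability. The second-step penalties on $A_0$ are then infinite, and $\hat\beta_{A_0}=0$.

Under (b) or (c), apply Lemma 4(ii) to the second step, with $\omega_n=1$ or $\omega_n=\sqrt m$, respectively. By (S.6),
$$S_n/p^-=O_p\big(\omega_nm\sqrt{\log m}/\lambda_2\big)=o_p(1),$$
so again $\hat\beta_{A_0}=0$ with high probability. ∎

### S4. Proof of Theorem 2

(i) In Example 1, $q(\zeta_1)=q(\zeta_2)$, so the two models generate the same data. The first has $A_1=\{1\}$ and $f_1=q$. The second has $A_1=\{1,2\}$ and $f_1=2q$.

(ii) The density in Example 2 has uniform marginals, is invariant under the reflections, and lies between $0.2^4$ and $1.8^4$. Comparison with the uniform law gives
$$\mathrm{Var}\sum_{j=1}^5H_j(\zeta_j)\ge0.2^4\sum_{j=1}^5\mathrm{Var}\,H_j(\zeta_j).$$
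Thus (D3) holds. Since (S.1) now holds for all five indices, Lemma 3(i) shows that, with high probability,

$$cn\|v\|^2/m\le\|Zv\|^2\le Cn\|v\|^2/m\qquad\text{for all }v\in V.\tag{S.7}$$

*The first step leaves $\tilde\beta_5$ large.* For distinct $j,k\le4$, integration gives
$$\mathrm E\{q(\zeta_5)\mid\zeta_j\}=0.4\,q(\zeta_j),\qquad\mathrm E\{q(\zeta_k)\mid\zeta_j\}=0.16\,q(\zeta_j).$$
Put $W=\sum_{j\le4}q(\zeta_j)-3.7\,q(\zeta_5)$. Because $1+3(0.16)=3.7(0.4)$, we have $\mathrm E(W\mid\zeta_j)=0$ for $j\le4$.

Use the same spline approximation for $f_1,\dots,f_4$, so that $\beta_1=\dots=\beta_4$, and put
$$v=(\beta_1,\beta_1,\beta_1,\beta_1,-3.7\beta_1)/\|\beta_1\|,\qquad h=\tilde\beta-\beta.$$
At the minimum, $2Z_j^T(y-Z\tilde\beta)$ has norm at most $\lambda_1$, and equals $\lambda_1\tilde\beta_j/\|\tilde\beta_j\|$ if $\tilde\beta_j\ne0$. By (S.2) and (S.5), $\tilde\beta_j/\|\tilde\beta_j\|=\beta_1/\|\beta_1\|+o_p(1)$ in norm for $j\le4$. Therefore

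$$2v^TZ^T(y-Z\tilde\beta)\ge\{4-3.7-o_p(1)\}\lambda_1.\tag{S.8}$$

On the other hand, $v^T\mathbf B(\zeta)$ equals $\{W+O(m^{-\rho})\}/\|\beta_1\|$ plus a constant, and $W$ is uncorrelated with $h_j^TB(\zeta_j)$ for $j\le4$ and fixed $h$. Lemma 3, (S.1), (S.2) and (S.5) now give

$$\begin{aligned}v^TZ^T(y-Z\tilde\beta)&=n\,\mathrm{Cov}\{v^T\mathbf B(\zeta),\ \Delta(\zeta)-h^T\mathbf B(\zeta)\}+O_p(\sqrt n)\\&\le\frac{Cn}m\big(\|\tilde\beta_5\|+m^{-\rho}\|h\|\big)+Cnm^{-\rho-1/2}+O_p(\sqrt n)\\&=\frac{Cn}m\|\tilde\beta_5\|+o_p(\lambda_1).\end{aligned}$$

Comparing this with (S.8), we find that $\|\tilde\beta_5\|\ge cm\lambda_1/n$ with high probability.

*The second step does not remove it.* Since $\lambda_2=o(m\sqrt{\log m})$, all five second-step penalty levels are $O_p\{\lambda_2n/(m\lambda_1)\}=o_p(\sqrt n)$. The first-order conditions then give $\|Z^T(y-Z\hat\beta)\|=o_p(\sqrt n)$. Let $\check\beta$ be the least squares estimate in $V$. Then $Z^TZ(\check\beta-\hat\beta)=Z^T(y-Z\hat\beta)$, so (S.7) yields
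$$\|\check\beta-\hat\beta\|=o_p(m/\sqrt n).$$

Condition on the curves and the measurement errors, on the event (S.7). Then $\check\beta$ is Gaussian on $V$, with covariance $(Z^TZ|_V)^{-1}\ge c(m/n)I$. In a suitable orthonormal basis of $\mathbf 1^\perp$, the $m-1$ coordinates of $\check\beta_5$ are independent normal variables with variances at least $cm/n$. Whatever their means, $\|\check\beta_5\|^2$ is stochastically at least $c(m/n)\chi^2_{m-1}$. Hence $\|\check\beta_5\|\ge cm/\sqrt n$ with high probability. It follows that $\hat\beta_5\ne0$ with high probability. Because $\hat\beta_5\perp\mathbf 1$, this also means that $\hat f_5\not\equiv0$, although $f_5\equiv0$. ∎
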